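\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Randomly Pivoted Partial Cholesky:\\ one rule for all symmetric norms of the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partial Cholesky approximations of a positive semi-definite $A \in \mathbb{R}^{n \times n}$, with the error measured by a norm of the diagonal of the residual. The benchmark is the best rank $r$ matrix $0 \preceq K \preceq A$. Toss a coin between taking the largest diagonal entry and taking the $j$-th largest with probability proportional to $1/j$. We prove that, for every symmetric norm, this rule is within a factor $1+\eps$ of the benchmark after $\mathcal{O}(r \eps^{-1} \log n)$ steps with probability $0.99$. For the $\ell^p$-norms, Gibbs sampling with a suitable random exponent needs only $\mathcal{O}(r \eps^{-1} \sqrt{\log n \log(1/\eps)})$ steps. Neither rule knows $r$ or the norm. Once $r \geq \log(\eps^{-1}\log n)$, one run serves all these norms at once. For $n$ large, $\eps \leq 1/100$ and $r/\eps \leq n^c$, both counts are optimal up to constants, even among selections that know all of $A$.
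\end{abstract}

\maketitle

\section{Introduction}

\subsection{Pivot rules.}
Let $A \in \mathbb{R}^{n \times n}$ be symmetric, positive semi-definite (psd) and too large to be read in full. Partial Cholesky starts from $M^{(0)} = A$, picks pivots $s_0, s_1, \ldots \in \{1, \dots, n\}$ and sets
$$ M^{(k+1)} = M^{(k)} - \frac{(M^{(k)}_{s_k})^T M^{(k)}_{s_k}}{M^{(k)}_{s_k s_k}},$$
where $M^{(k)}_i$ is the $i$-th row. If the denominator vanishes, nothing changes but the step is counted. The approximation $A - M^{(k)}$ has rank at most $k$ and costs $(k+1)n$ entries of $A$, provided that the pivots are chosen by looking at the diagonal of $M^{(k)}$ alone. Two kinds of rules have been proposed.

\begin{enumerate}
\item \textit{Fix an exponent.} Choose $i$ with probability proportional to $(M^{(k)}_{ii})^{\beta}$. This Gibbs family, introduced by Chen-Epperly-Tropp-Webber \cite{chen}, runs from uniform pivoting ($\beta = 0$) through their randomly pivoted Cholesky ($\beta = 1$) to greedy pivoting ($\beta = \infty$).
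\item \textit{Hedge.} Steinerberger \cite{stein} proved a one-step contraction of the Frobenius norm for $\beta = 2$ and found in experiments that the best exponent changes from one matrix to the next. He suggested alternating between $\beta = 0$ and $\beta = \infty$, a proposal supported by numerical evidence.
\end{enumerate}

The second suggestion raises a basic question. Is there a way of hedging that provably works, whatever the matrix and however the entries of the residual diagonal are weighed against each other, and what does it cost? We answer this up to constant factors.

\subsection{Measuring the error.}
Write $A_{ij} = \langle x_i, x_j \rangle$ for vectors $x_1, \dots, x_n$ in a Euclidean space and let $W_k = \operatorname{span}\{x_{s_0}, \dots, x_{s_{k-1}}\}$. Then $M^{(k)}_{ii} = \dist(x_i, W_k)^2$, so the diagonal lists the errors of the individual points. For a kernel matrix these are the posterior variances. We fix $0 < \gamma \leq 1$ and define $d^{(k)}, d^V \in \mathbb{R}^n$ by
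$$ d^{(k)}_i = (M^{(k)}_{ii})^{\gamma} \qquad \mbox{and} \qquad d^V_i = \dist(x_i, V)^{2\gamma},$$
where $V$ is a subspace. The main case is $\gamma = 1$; the choice $\gamma = 1/2$ measures distances instead of their squares. A norm on $\mathbb{R}^n$ is \emph{monotone} if $|y_i| \leq |z_i|$ for all $i$ implies $\|y\| \leq \|z\|$. It is \emph{symmetric} if it is monotone and invariant under permutations. For a monotone norm, our benchmark is
$$ \opt_r = \min_{\dim V \leq r} \| d^V \|.$$
Equivalently, we compete with all matrices $0 \preceq K \preceq A$ of rank at most $r$, not just with those built from columns of $A$. Some cases are familiar.

\begin{itemize}
\item For $\gamma = 1$ and $\ell^1$, the error is $\tr M^{(k)}$ and $\opt_r = \sum_{i > r} \lambda_i(A)$.
\item For $\gamma = 1$ and $\ell^{\infty}$, the error is $\max_{i,j} |M^{(k)}_{ij}|$ and $\opt_r$ is the squared Kolmogorov width of $\{x_1, \dots, x_n\}$.
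\item For $\gamma = 1/2$ and $\ell^p$, we obtain $\ell^p$ subspace approximation.
\item The sum $\|y\|_{(m)}$ of the $m$ largest $|y_i|$ is a symmetric norm, and measures the error on the $m$ worst points.
\end{itemize}

The Frobenius and operator norms of $M^{(k)}$ are not functions of its diagonal, and we make no claim of optimality for them. Throughout, $r, k \geq 1$ and $n \geq 2$ are integers, logarithms are natural and $c, C > 0$ are absolute constants. In particular, they do not depend on $A$, on $\gamma$ or on the norm.

\section{Results}

\subsection{All symmetric norms.}
Alternating between greedy and uniform pivots means drawing from the largest entry or from all $n$ entries. The remedy for its failure (see \S 2.5) is to draw from all the scales in between as well. Put $Z_n = 1 + 1/2 + \dots + 1/n$.

\begin{quote}
\textbf{Harmonic Pivoting Rule.} Sort the diagonal of $M^{(k)}$, breaking ties arbitrarily, and toss a fair coin. On heads, take the largest entry. On tails, take the $j$-th largest with probability $1/(j Z_n)$.
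\end{quote}

This rule has no parameters and uses only the order of the diagonal entries.

\begin{theorem} \label{thm:harm}
Let $A$ be psd and $0 < \eps \leq 1/2$. For every symmetric norm, the Harmonic Pivoting Rule satisfies
$$ \mathbb{P}\left( \|d^{(k)}\| > (1+\eps) \opt_r \right) \leq \exp\left( r - \frac{c\, \eps k}{\log n} \right).$$
The probability that $\|d^{(k)}\| > (1+\eps)^2 \opt_r$ for at least one symmetric norm is at most $C \eps^{-1} \log n$ times the right-hand side.
\end{theorem}

Thus $\mathcal{O}(r \eps^{-1} \log n)$ steps suffice for any given symmetric norm, regardless of the spectrum of $A$. The same number suffices for all of them simultaneously if $r \geq \log(\eps^{-1} \log n)$. In that event, for \emph{every} $r$-dimensional subspace $V$ and \emph{every} $m$, the $m$ largest errors of the algorithm add up to at most $(1+\eps)^2$ times the $m$ largest errors of $V$.

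\subsection{All $\ell^p$-norms.}
If only the $\ell^p$-norms matter, the logarithm can be replaced by its square root. This is achieved by drawing the exponent $\beta$ at random, from a list that adapts to the current diagonal. Let $d = d^{(k)} \neq 0$. For $0 < \theta \leq 1$ let $\pi_{\theta}(i)$ be proportional to $d_i^{1/\theta}$; this is Gibbs sampling with $\beta = \gamma/\theta$. Let $\pi_0$ be uniform on the largest entries of $d$. The entropy $H(\theta) = - \sum_i \pi_{\theta}(i) \log \pi_{\theta}(i)$ is continuous and nondecreasing on $[0,1]$, with values in $[0, \log n]$. Set
$$ \ell = \log(1 + 1/\eps), \qquad m = \left\lceil 24 \sqrt{\ell \log n} \right\rceil, \qquad F(\theta) = \frac{\log(1 + \theta/\eps)}{\ell} + \frac{H(\theta)}{\log n}.$$

\begin{quote}
\textbf{Random Exponent Rule.} Let $0 = \theta_0 < \dots < \theta_m = 1$ be the points at which $F$ takes equally spaced values. Pick $a \in \{0, \dots, m\}$ uniformly and draw the pivot from $\pi_{\theta_a}$.
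\end{quote}

Each step requires solving one monotone scalar equation, and no additional entries of $A$ are read.

\begin{theorem} \label{thm:gibbs}
Let $A$ be psd and $1/n \leq \eps \leq 1/2$. For every $\ell^p$-norm, $1 \leq p \leq \infty$, the Random Exponent Rule satisfies
$$ \mathbb{P}\left( \|d^{(k)}\|_p > (1+\eps) \opt_r \right) \leq \exp\left( r - \frac{c\, \eps k}{\sqrt{\log n \log(1/\eps)}} \right).$$
The probability that $\|d^{(k)}\|_p > (1+\eps)^2 \opt_r$ for at least one $p \in [1, \infty]$ is at most $C \eps^{-1} \log n$ times the right-hand side.
\end{theorem}

\subsection{Optimality.}
Neither bound can be improved. The obstruction is not a lack of information about $A$: smaller sets of columns with these properties need not exist.

\begin{theorem} \label{thm:lower}
There are absolute constants $c, n_0 > 0$ with the following property. Let $\gamma = 1$, $n \geq n_0$, $0 < \eps \leq 1/100$ and $r/\eps \leq n^c$.
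\begin{enumerate}
\item There are a psd $A \in \mathbb{R}^{n \times n}$ and a finite family of symmetric norms such that every set of at most $c\, r \eps^{-1} \log n$ pivots has error larger than $(1+\eps)\opt_r$ in at least three quarters of these norms.
\item There are a psd $A \in \mathbb{R}^{n \times n}$ and a finite family of $\ell^p$-norms for which the same is true of every set of at most $c\, r \eps^{-1} \sqrt{\log n \log(1/\eps)}$ pivots.
\end{enumerate}
\end{theorem}

By averaging, any randomized selection of this many pivots that does not know the norm fails with probability at least $3/4$ for one fixed norm. In this range of parameters, the number of pivots needed is therefore
$$ \Theta\left( \frac{r}{\eps} \log n \right) \ \mbox{for symmetric norms}, \quad \Theta\left( \frac{r}{\eps} \sqrt{\log n \log \frac{1}{\eps}} \right) \ \mbox{for $\ell^p$-norms}.$$
In the worst case, seeing the whole matrix saves at most a constant factor over seeing only the diagonal of the residual.

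\subsection{When the norm is known.}
The dependence on $n$ is entirely the price of not committing to a norm. Given a monotone norm and $d = d^{(k)} \neq 0$, choose $w \geq 0$ with $\langle w, d \rangle = \|d\|$ and $\langle w, y \rangle \leq \|y\|$ for all $y$. (Take the entrywise absolute value of a subgradient of the norm at $d$.) Then choose $i$ with probability equal to its share of the error,
\begin{equation} \label{eq:share}
\mathbb{P}(s_k = i) = w_i d_i / \|d\|.
\end{equation}
Let $\log^* k$ be the number of logarithms needed to bring $k$ down to at most $1$.

\begin{theorem} \label{thm:known}
Let $A$ be psd and $0 < \eps \leq 1/2$. For every monotone norm, symmetric or not, the rule \eqref{eq:share} satisfies
$$ \mathbb{P}\left( \|d^{(k)}\| > (1+\eps) \opt_r \right) \leq \exp\left( r - \frac{c\, k}{\eps^{-1} + \log^* k} \right).$$
In particular, $\mathcal{O}(r/\eps + r \log^* r)$ steps suffice with probability $0.99$.
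\end{theorem}

For $\ell^p$ with $p < \infty$, the rule \eqref{eq:share} is Gibbs sampling with $\beta = \gamma p$, and for $\ell^{\infty}$ it is greedy pivoting. So every exponent $0 < \beta \leq \infty$ is near-optimal for its own objective, the quantity $(\sum_i M_{ii}^{\beta})^{1/\beta}$. A nonsymmetric example is the largest average error among any number of prescribed groups of points. There \eqref{eq:share} applies $\beta = \gamma$ within the group that is currently worst off.

\subsection{Some examples.}
No fixed exponent comes close to Theorem \ref{thm:gibbs}, and neither does the alternating rule. Let $\gamma = r = 1$, fix an integer $K \geq 4$, let $n$ be large and put $m = \lfloor \sqrt{n}/(10K) \rfloor$. We run $k \leq m/2$ steps. Write $J$ for a square matrix of ones.\\

\textit{1. Exponents $\beta \leq 2$.} Take $A = \operatorname{diag}(K, 1, \dots, 1)$ and $\ell^{\infty}$, so that $\opt_1 \leq 1$. The error equals $K$ until the first index is chosen. This happens within $k$ steps with probability at most $2kK^2/n$.\\

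\textit{2. Exponents $\beta \geq 2$.} Take $A = I_m \oplus aJ_{n-m}$ with $a = Km/(n-m)$ and the trace, so that $\opt_1 = m$. The error is at least $Km$ until the second block is hit. This has probability at most $k (n-m) a^2/(m/2) \leq 1/50$.\\

\textit{3. Alternating pivots.} Take $A = 2I_m \oplus J_{Km} \oplus n^{-1} I$ and the trace, so that $\opt_1 \leq 3m$. The error is at least $Km$ until the second block is hit. The greedy steps stay in the first block, and the uniform steps find the second with probability at most $kKm/(n-k) \leq 1/50$.\\

Each of these rules thus remains a factor $K/3$ from optimal for order $\sqrt{n}/K$ steps, where the Random Exponent Rule needs $\mathcal{O}(\sqrt{\log n})$. Examples of this type for individual exponents appear in \cite{chen} and \cite[\S 4.4]{thesis}.

\subsection{Related results.}
Earlier guarantees for pivoted Cholesky treat one norm at a time. For $\beta = 1$ and the trace, the bound of \cite{chen} contains a term depending on the spectrum. Epperly \cite{epperly} removed it and showed that $\mathcal{O}(r/\eps + r\sqrt{\log r})$ steps suffice in expectation, and Divan-Gilles \cite{divan} give rates under eigenvalue decay. For greedy pivoting and $\ell^{\infty}$, the comparison with Kolmogorov widths through determinants is due to DeVore-Petrova-Wojtaszczyk \cite{devore}. These three works bound a product of pivots, and our Lemma \ref{lem:budget} builds on that idea. The existence of $\mathcal{O}(r/\eps)$ good columns was shown by Guruswami-Sinop \cite{guru} for the trace and by Neumayer-Ullrich \cite{neumayer} for $\ell^{\infty}$. Sampling by powers of the distance for $\ell^p$ subspace approximation goes back to Deshpande-Varadarajan \cite{dvar}; see also Woodruff-Yasuda \cite{wy}. For a fixed $p$, those papers prove the stronger conclusion that the span \emph{contains} a $(1+\eps)$-optimal $r$-dimensional subspace, which we do not claim.

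Several other ingredients have precedents. Rounds of uniform sampling from a shrinking set of columns, a relative of the harmonic weights, are used by Chierichetti et al.\ \cite{chier} and Bhaskara-Kumar \cite{bhaskara} for a single objective. Controlling all symmetric norms through the norms $\|\cdot\|_{(m)}$ is standard in optimization \cite{goel}. Sampling with subgradient weights, as in \eqref{eq:share}, is used for clustering by Abbasi et al.\ \cite{abbasi}. That a Gibbs family can be traversed in roughly $\sqrt{\log n}$ adaptively chosen temperatures is the idea behind the cooling schedules of \v{S}tefankovi\v{c}-Vempala-Vigoda \cite{svv}. The block $I + bJ$ in our lower bound is the usual hard instance for column selection \cite{dvem}. We are not aware of an earlier pivot rule with a relative error guarantee for all $\ell^p$-norms or all symmetric norms, or of earlier bounds on the cost of such a guarantee.

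\section{Proofs}

We first show that every sequence of pivots, however chosen, has a limited budget for picking points whose error is much larger than their distance to $V$. We then show that each of our rules spends this budget at a definite rate for as long as its error is too large. Every step spends a nonnegative amount, so steps that serve one norm cannot harm another. We write $|\cdot|$ for Euclidean length and $\log_+ = \max\{\log, 0\}$.

\subsection{A volume estimate.}
If $0 = a_{-1} \leq a_0 \leq \dots \leq a_j$ and $y_0 \geq \dots \geq y_j \geq 0$, then
\begin{equation} \label{eq:mink}
\Big( \sum_{l=0}^{j} (a_l - a_{l-1}) y_l \Big)^{\gamma} \leq \sum_{l=0}^{j} (a_l^{\gamma} - a_{l-1}^{\gamma}) y_l^{\gamma}.
\end{equation}
This is the triangle inequality in $L^{1/\gamma}(\mathbb{R})$ for $\sum_l (y_l^{\gamma} - y_{l+1}^{\gamma}) \mathbf{1}_{(0, a_l]}$, with $y_{j+1} = 0$.

\begin{lemma} \label{lem:vol}
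Let $Y$ be a matrix with columns $y_j$, let $U$ be a subspace of dimension at most $r$ and let $0 < t < 1$. Then
$$ t^r \det(Y^T Y)^{\gamma} \leq \prod_j \left( t |y_j|^{2\gamma} + (1-t) \dist(y_j, U)^{2\gamma} \right).$$
\end{lemma}

\begin{proof}
We may assume that the columns are independent. Let $a = t^{1/\gamma}$ and $B = I - (1-a) P_U$, where $P_U$ is the orthogonal projection onto $U$. If the columns of $Q$ are an orthonormal basis of the range of $Y$, then $Q^T B Q$ has eigenvalues in $[a,1]$, and at most $r$ of them differ from $1$. Together with Hadamard's inequality, this gives
$$ a^r \det(Y^T Y) \leq \det(Y^T B Y) \leq \prod_j \left( a |y_j|^2 + (1-a) \dist(y_j, U)^2 \right).$$
Raise this to the power $\gamma$ and apply \eqref{eq:mink} to each factor.
\end{proof}

\subsection{A budget for the pivots.}
The weights in the next lemma will be used to normalize the residuals, so that the initial size of $A$ plays no role.

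\begin{lemma} \label{lem:budget}
Let $s_0, \dots, s_{k-1}$ be arbitrary pivots, $\dim V \leq r$, $0 < t < 1$ and $0 = c_{-1} \leq c_0 \leq \dots \leq c_{k-1} \leq 1$. Define
$$ u^{(j)} = \sum_{l=0}^{j} (c_l - c_{l-1}) d^{(l)} \qquad \mbox{and} \qquad v^{(j)} = t u^{(j)} + (1-t) d^V.$$
Then $v^{(j)} \geq t c_j d^{(j)}$ entrywise and
$$ \sum_{j=0}^{k-1} \log_+ \frac{c_j d^{(j)}_{s_j}}{v^{(j)}_{s_j}} \leq r \log \frac{1}{t},$$
where terms with vanishing numerator count as $0$.
\end{lemma}

\begin{proof}
The first claim holds because $d^{(l)} \geq d^{(j)}$ for $l \leq j$. Put $a_l = c_l^{1/\gamma}$ and
$$ \Gamma = \sum_{l=0}^{k-1} (a_l - a_{l-1}) (I - P_{W_l}), \qquad y_j = \Gamma^{1/2} x_{s_j}.$$
Then $0 \preceq \Gamma \preceq I$, and $\Gamma$ is multiplication by $a_l$ on the orthogonal complement of $W_l$ in $W_{l+1}$. Since $x_{s_j} \in W_{j+1}$, it follows that
$$ y_j \in W_{j+1} \qquad \mbox{and} \qquad \dist(y_j, W_j)^{2\gamma} = c_j d^{(j)}_{s_j}.$$
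Moreover, $|y_j|^2 = \sum_{l \leq j} (a_l - a_{l-1}) M^{(l)}_{s_j s_j}$, so $|y_j|^{2\gamma} \leq u^{(j)}_{s_j}$ by \eqref{eq:mink}. Finally, $\Gamma^{1/2}$ is a contraction, so $U = \Gamma^{1/2} V$ satisfies $\dist(y_j, U)^{2\gamma} \leq d^V_{s_j}$.

Let $S$ be the set of $j$ for which the $j$-th term of the sum is positive, and let $Y$ have columns $y_j$, $j \in S$. The determinant of $Y^T Y$ is the product of the squared distances from each column to the span of the earlier ones. The columns before $y_j$ lie in $W_j$. Hence, by Lemma \ref{lem:vol},
$$ t^r \prod_{j \in S} c_j d^{(j)}_{s_j} \leq t^r \det(Y^T Y)^{\gamma} \leq \prod_{j \in S} v^{(j)}_{s_j}.$$
Taking logarithms finishes the proof.
\end{proof}

\subsection{A criterion for pivot rules.}
A pivot rule assigns a probability vector $q = q(d)$ to each nonzero $d \geq 0$. Fix a monotone norm and $0 < \eps \leq 1/2$, and let $0 < \alpha \leq 1 \leq \Lambda$. We call the rule \emph{$(\alpha, \Lambda)$-admissible} if
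\begin{equation} \label{eq:adm}
\sum_{i : d_i > 0} q_i \log_+ \frac{d_i}{v_i} \geq \phi(G) := \alpha\, G \min\left\{ 1, \frac{\sqrt{1+G}}{\Lambda} \right\}
\end{equation}
whenever $G \geq \eps/16$, the vector $v \geq 0$ is positive on the support of $d$, and $\|v\| \leq e^{-G} \|d\|$. This condition involves two vectors and no matrices. The factor $\sqrt{1+G}$ asks the rule to be more efficient when it is far from optimal.

\begin{proposition}
For every psd $A$, an $(\alpha, \Lambda)$-admissible rule satisfies
$$ \mathbb{P}\left( \|d^{(k)}\| > (1+\eps) \opt_r \right) \leq \exp\left( r - \frac{c\, \alpha k}{\Lambda/\eps + \log^* \min\{k, n\}} \right).$$
\end{proposition}

\begin{proof}
Fix an optimal $V$ and any $\tau > \opt_r = \|d^V\|$. It suffices to bound the probability that $T_k > (1+\eps)\tau$, where $T_j = \|d^{(j)}\|$, and to let $\tau$ decrease to $\opt_r$. The sequence $T_j$ is nonincreasing.\\

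\textit{1. Stages.} Let $G_0 = 1$, $G_{a+1} = e^{G_a}$ and $h = \log^* \min\{k,n\}$, so that $G_h \geq \min\{k,n\}$. Let $\delta_0 \in (\eps/4, \eps/2]$ be a power of $2$. We use the decreasing thresholds
$$ \tau e^{2G_h}, \ \tau e^{2G_{h-1}}, \ \dots, \ \tau e^{2G_0}, \quad \tau e^{1}, \ \tau e^{1/2}, \ \tau e^{1/4}, \ \dots, \ \tau e^{\delta_0}.$$
The last of these is at most $(1+\eps)\tau$. A step $j < k$ belongs to the \emph{stage} of the threshold $\sigma$ if $\sigma$ is the largest threshold strictly below $T_j$. Each stage is an interval of steps, possibly empty, and the stage of step $j$ is known before $s_j$ is drawn.

Consider a stage with threshold $\sigma$ and first step $\rho$. Set $c_j = 0$ for $j < \rho$ and $c_j = \sigma/T_j$ during the stage. These weights are nondecreasing and less than $1$. For $j$ in the stage, the triangle inequality gives
$$ \|u^{(j)}\| \leq \sigma L_j, \qquad \mbox{where} \qquad L_j = 1 + \sum_{l = \rho+1}^{j} \left( 1 - \frac{T_l}{T_{l-1}} \right).$$
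Each summand is at most $1$ and vanishes unless $W_l \neq W_{l-1}$, and $\dim W_j < n$ because $T_j > 0$. Each summand is also at most $\log(T_{l-1}/T_l)$. Therefore
\begin{equation} \label{eq:L}
L_j \leq \min\{k, n\} \qquad \mbox{and} \qquad L_j \leq 1 + \log(T_{\rho}/\sigma).
\end{equation}

\textit{2. Parameters.} We assign numbers $t$ and $G \geq \eps/16$ to each stage such that, throughout the stage,
\begin{equation} \label{eq:gap}
\|v^{(j)}\|/\sigma \leq t L_j + (1-t) \tau/\sigma \leq e^{-G}.
\end{equation}
For $\sigma = \tau e^{2G_a}$, take $G = G_a$ and $t = e^{-4G}$. Here $L_j \leq e^{2G}$. For $a = h$ this follows from the first bound in \eqref{eq:L}. For $a < h$ it follows from the second, which gives $L_j \leq 1 + 2e^{G} - 2G \leq e^{2G}$. The middle of \eqref{eq:gap} is then at most $2e^{-2G} \leq e^{-G}$.

For $\sigma = \tau e^{\delta}$ with $\delta \leq 1$, take $G = \delta/4$ and $t = 1/8$. Here $T_{\rho} \leq \tau e^{2\delta}$, so $L_j \leq 1 + \delta$. The middle of \eqref{eq:gap} is at most
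$$ \frac{1+\delta}{8} + \frac{7}{8}\left(1 - \frac{\delta}{2}\right) \leq 1 - \frac{\delta}{4} \leq e^{-G}.$$

Define the \emph{cost} of a stage as $b = \log(1/t)/\phi(G)$, and let $B$ be the sum of all costs. A stage of the first kind costs at most $4\alpha^{-1}(1 + \Lambda G_a^{-1/2})$, and $\sum_a G_a^{-1/2} < 2$. A stage of the second kind costs at most $4 \log 8 \cdot \Lambda/(\alpha \delta)$, and the values $1/\delta$ add up to at most $8/\eps$. Hence
$$ B \leq \frac{C}{\alpha} \left( \frac{\Lambda}{\eps} + h \right).$$

\textit{3. Spending the budget.} For a step $j$ in a stage with parameters $t, G, b$, put
$$ X_j = \frac{b}{B \log(1/t)} \, \log_+ \frac{c_j d^{(j)}_{s_j}}{v^{(j)}_{s_j}}.$$
Lemma \ref{lem:budget}, applied up to the end of the stage, shows that $0 \leq X_j \leq 1$ and that the $X_j$ of this stage add up to at most $rb/B$. Thus $\sum_j X_j \leq r$ for every outcome.

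On the other hand, $c_j$ and $v^{(j)}$ are determined by $s_0, \dots, s_{j-1}$, and \eqref{eq:gap} says that $\|v^{(j)}/c_j\| \leq e^{-G} \|d^{(j)}\|$. Let $E_j$ be the event that $T_j$ exceeds the last threshold. On $E_j$, the bound \eqref{eq:adm} shows that $X_j$ has conditional expectation at least $1/B$ given the past. Since $e^{-x} \leq 1 - x/2$ on $[0,1]$, the conditional expectation of $e^{-X_j}$ is then at most $e^{-1/(2B)}$. The events $E_j$ decrease, so induction yields
$$ e^{-r}\, \mathbb{P}(E_{k-1}) \leq \mathbb{E} \left[ \mathbf{1}_{E_{k-1}} e^{-X_0 - \dots - X_{k-1}} \right] \leq e^{-k/(2B)}.$$
The event $T_k > (1+\eps)\tau$ is contained in $E_{k-1}$.
\end{proof}

\textbf{Remark.} The left-hand side of \eqref{eq:adm} is linear in $q$ with nonnegative coefficients. A mixture of several rules therefore inherits the guarantee of each, with $\alpha$ multiplied by its weight. In particular, a coin toss between our two rules satisfies both Theorem \ref{thm:harm} and Theorem \ref{thm:gibbs}.

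\subsection{Proof of Theorem \ref{thm:harm}.}
We use Ky Fan's dominance principle: if $\|y\|_{(m)} \leq \|z\|_{(m)}$ for all $m$, then $\|y\| \leq \|z\|$ for every symmetric norm \cite[Chapter IV]{bhatia}.

\begin{proof}
We show that the rule is $(1/16, Z_n)$-admissible. Let $d, v, G$ be as in \eqref{eq:adm}, and label the indices in the order used by the rule, so that $d_1 \geq \dots \geq d_n$. We claim that some $m$ with $d_m > 0$ satisfies
\begin{equation} \label{eq:prefix}
\frac{1}{m} \sum_{i=1}^{m} \frac{v_i}{d_i} \leq e^{-G}.
\end{equation}
Otherwise all partial sums of $v_i/d_i - e^{-G}$ over the support of $d$ are positive. Summation by parts against the nonincreasing sequence $d_i$ then gives $\sum_{i \leq m} v_i > e^{-G} \|d\|_{(m)}$ for every $m$ in the support, and hence for every $m \leq n$. So $\|v\|_{(m)} \geq \kappa e^{-G} \|d\|_{(m)}$ for all $m$ and some $\kappa > 1$. By dominance, this contradicts $\|v\| \leq e^{-G}\|d\|$.

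Put $g_i = \log_+(d_i/v_i)$ for $i \leq m$. The left-hand side of \eqref{eq:adm} is at least
$$ \Sigma = \frac{g_1}{2} + \frac{1}{2Z_n} \sum_{i=1}^{m} \frac{g_i}{i}.$$
By \eqref{eq:prefix} we have $\sum_{i \leq m} e^{-g_i} \leq m e^{-G}$. Jensen's inequality gives $m^{-1} \sum_{i \leq m} g_i \geq G$, so $\Sigma \geq G/(2Z_n)$. This proves \eqref{eq:adm} for $G \leq 4$.

Let $G > 4$. If $m \leq e^{G/2}$, then $e^{-g_1} \leq e^{-G/2}$ and $\Sigma \geq G/4$. If $m > e^{G/2}$, let $\nu$ be the number of $i \leq m$ with $g_i < G/2$. Then $\nu \leq m e^{-G/2}$, so $\nu + 1 \leq 2m e^{-G/2}$ and
$$ \sum_{i=1}^{m} \frac{g_i}{i} \geq \frac{G}{2} \sum_{i=\nu+1}^{m} \frac{1}{i} \geq \frac{G}{2} \log \frac{m+1}{\nu+1} \geq \frac{G}{2} \left( \frac{G}{2} - \log 2 \right) \geq \frac{G^2}{8}.$$
Thus $\Sigma \geq G^2/(16 Z_n)$, and \eqref{eq:adm} holds in both cases. Since $Z_n + \log^* n \leq C \log n$, the Proposition gives the first statement.

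Now apply it to the at most $C\eps^{-1} \log n$ norms $\|\cdot\|_{(m')}$ with $m' = \lceil (1+\eps)^a \rceil \leq n$, $a = 0, 1, \ldots$, and suppose that none of them fails. For each $m \leq n$ there is such an $m'$ with $m' \leq m \leq (1+\eps)m'$. For every $V$ of dimension at most $r$, we get
$$ \|d^{(k)}\|_{(m)} \leq (1+\eps) \|d^{(k)}\|_{(m')} \leq (1+\eps)^2 \|d^V\|_{(m')} \leq (1+\eps)^2 \|d^V\|_{(m)}.$$
Dominance extends this to all symmetric norms.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gibbs}.}

\begin{proof}
Write $p = 1/\theta$ with $0 \leq \theta \leq 1$. We show that the rule is $(1/4, m+1)$-admissible for $\ell^p$. Let $d, v, G$ be as in \eqref{eq:adm} and put $g_i = \log_+(d_i/v_i)$ on the support of $d$.\\

\textit{1. Using the wrong exponent.} Let $f(\eta) = \log \|d\|_{1/\eta}$ for $0 \leq \eta \leq 1$. If $y \geq 0$ is positive on the support of $d$, Jensen's inequality gives
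$$ \log \|y\|_{1/\theta} \geq \mathbb{E}_{\pi_{\eta}} \log y + \theta H(\eta),$$
with equality for $y = d$ and $\eta = \theta$. Taking $y = d$ shows that, for all $\theta, \eta \in [0,1]$,
\begin{equation} \label{eq:tangent}
f(\theta) \geq f(\eta) + (\theta - \eta) H(\eta).
\end{equation}
(Adding this to the same inequality with $\theta$ and $\eta$ exchanged shows that $H$ is nondecreasing.) Taking $y = v$ and using $\log \|v\|_{1/\theta} \leq f(\theta) - G$, we obtain
\begin{align}
\mathbb{E}_{\pi_{\eta}} g \geq \mathbb{E}_{\pi_{\eta}} \log (d/v) &\geq G - f(\theta) + f(\eta) + (\theta - \eta) H(\eta) \nonumber \\
&\geq G - (\theta - \eta)\left( H(\theta) - H(\eta) \right), \label{eq:wrong}
\end{align}
where the last step is \eqref{eq:tangent} with $\theta$ and $\eta$ exchanged.\\

\textit{2. The mesh.} Both summands of $F$ are nondecreasing with values in $[0,1]$. Each therefore grows by at most $2/m$ from $\theta_a$ to $\theta_{a+1}$. From $\eps \geq 1/n$ we get $\ell \leq 2 \log n$ and $2\ell/m \leq 1$. Since $e^x - 1 \leq 2x$ on $[0,1]$,
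\begin{equation} \label{eq:mesh}
\theta_{a+1} - \theta_a \leq \frac{4\ell}{m} (\theta_a + \eps) \qquad \mbox{and} \qquad H(\theta_{a+1}) - H(\theta_a) \leq \frac{2 \log n}{m}.
\end{equation}
Fix $a$ with $\theta_a \leq \theta \leq \theta_{a+1}$, and let $\Delta$ be the product of the two left-hand sides in \eqref{eq:mesh}. The choice of $m$ gives $\Delta \leq (\theta_a + \eps)/72$.\\

\textit{3. A bound for all $G \geq \eps/16$.} We claim that
\begin{equation} \label{eq:two}
\mathbb{E}_{\pi_{\theta_a}} g + \mathbb{E}_{\pi_{\theta_{a+1}}} g \geq G/2.
\end{equation}
If $\theta_a \leq \eps$, then $\Delta \leq \eps/36 \leq G/2$, and \eqref{eq:wrong} with $\eta = \theta_a$ proves the claim. If $\theta_a > \eps$, then $\Delta \leq \theta/36$. Write $\theta = \lambda \theta_a + (1-\lambda)\theta_{a+1}$. Applying \eqref{eq:tangent} with $\eta = \theta_a$ and with $\eta = \theta_{a+1}$ gives
$$ \lambda f(\theta_a) + (1-\lambda) f(\theta_{a+1}) - f(\theta) \leq \lambda(1-\lambda) \Delta \leq \theta/36.$$
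For $\eta > 0$ and $d_i > 0$ we have $\eta \log \pi_{\eta}(i) = \log d_i - f(\eta)$. Hence
$$ \theta \log \pi_{\theta}(i) \leq \lambda \theta_a \log \pi_{\theta_a}(i) + (1-\lambda) \theta_{a+1} \log \pi_{\theta_{a+1}}(i) + \theta/36.$$
It follows that $\pi_{\theta} \leq e^{1/36} \max\{\pi_{\theta_a}, \pi_{\theta_{a+1}}\} \leq 2(\pi_{\theta_a} + \pi_{\theta_{a+1}})$. Since $g \geq 0$ and $\mathbb{E}_{\pi_{\theta}} g \geq G$ by \eqref{eq:wrong}, this proves \eqref{eq:two}. The left-hand side of \eqref{eq:adm} is thus at least $G/(2(m+1))$, which is enough for $G \leq 1$.\\

\textit{4. A better bound for $G \geq 1$.} Let $j = \lfloor \sqrt{G} \rfloor$. If $|b - a| \leq j$, then $\theta$ and $\theta_b$ are separated by at most $j+1$ cells of the mesh. By \eqref{eq:mesh} and $1 + \eps \leq 3/2$,
$$ (\theta - \theta_b)\left( H(\theta) - H(\theta_b) \right) \leq (j+1)^2 \cdot \frac{6\ell}{m} \cdot \frac{2 \log n}{m} \leq \frac{(j+1)^2}{48} \leq \frac{G}{2}.$$
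At least $\min\{m+1, \sqrt{G}\}$ indices $b \in \{0, \dots, m\}$ qualify, and each has $\mathbb{E}_{\pi_{\theta_b}} g \geq G/2$ by \eqref{eq:wrong}. So the left-hand side of \eqref{eq:adm} is at least $(G/2) \min\{1, \sqrt{G}/(m+1)\}$, which is enough for $G \geq 1$.\\

Since $m + 1 + \log^* n \leq C \sqrt{\log n \log(1/\eps)}$, the Proposition gives the first statement. For the second, note that $\|y\|_{1/\eta} \leq \|y\|_{1/\theta} \leq n^{\theta - \eta} \|y\|_{1/\eta}$ for $\eta \leq \theta$. It therefore suffices to take a union bound over those $\eta \in [0,1]$ that are multiples of $\log(1+\eps)/\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}.}

\begin{proof}
Put $b = 10\eps$. We take $c$ small and $n_0$ large.\\

\textit{1. The matrix.} There are $D \leq \log n$ \emph{levels}. Level $a$ consists of $r$ \emph{clusters}, each with $n_a \geq \sqrt{n}$ indices, and has a weight $w_a > 0$. For an index $i$ in a cluster $\mathcal{C}$ of level $a$, let
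$$ x_i = \sqrt{w_a} \left( \xi_i + \sqrt{b}\, \zeta_{\mathcal{C}} \right),$$
where all the $\xi_i$ and $\zeta_{\mathcal{C}}$ are orthonormal. The remaining $x_i$ are $0$. Thus $A$ is block diagonal with blocks $w_a(I + bJ)$. Let $w(i)$ be the weight of the level containing $i$.

Let $V_a$ be spanned by the $r$ vectors $\zeta_{\mathcal{C}}$ of level $a$. Then $d_i^{V_a} = w(i)$ on level $a$, and $d_i^{V_a} = (1+b)w(i)$ on the other levels. If a set $S$ of pivots contains $k_{\mathcal{C}}$ indices of the cluster $\mathcal{C}$, then computing the Schur complement shows that its error vector $d$ satisfies
\begin{equation} \label{eq:schur}
d_i = w(i) \left( 1 + \frac{b}{1 + b k_{\mathcal{C}}} \right) \qquad \mbox{for } i \in \mathcal{C} \setminus S.
\end{equation}

We will attach to each level $a$ a norm, an exponent $1 \leq p \leq 1/b$ and a union of levels $I_a$ with two properties:
\begin{enumerate}
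\item[(i)] $\|y\|^p \geq \sum_{i \in I_a} |y_i|^p$ for all $y$, with equality for $y = d^{V_a}$;
\item[(ii)] level $a$ lies in $I_a$ and contributes at least $19/20$ of $\Sigma = \sum_{i \in I_a} w(i)^p$.
\end{enumerate}

\textit{2. Most levels receive too few pivots.} Suppose $|S| \leq Dr/(4b)$. Then at least three quarters of the levels contain at most $r/b$ pivots. Let $a$ be such a level and put $x = pb \in [b, 1]$. By (i), (ii) and $(1+b)^p \leq 1 + 2x$,
$$ \opt_r^p \leq \|d^{V_a}\|^p \leq \Sigma \,(1 + x/10).$$
Because $r/\eps \leq n^c$, we have $|S| \leq b\sqrt{n}/20$, so $S$ occupies at most a fraction $x/20$ of any cluster. By convexity, the average of $1/(1 + bk_{\mathcal{C}})$ over the clusters of level $a$ is at least $1/2$. Hence \eqref{eq:schur} and Bernoulli's inequality give
$$ \|d\|^p \geq \Sigma \left( 1 - \frac{x}{20} \right) \left( 1 + \frac{19}{40} x \right) \geq \Sigma \left( 1 + \frac{x}{10} \right) \left( 1 + \frac{x}{4} \right).$$
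As $(1+\eps)^p \leq e^{x/10} < 1 + x/4$, we conclude that $\|d\| > (1+\eps) \opt_r$. It remains to construct as many levels as possible.\\

\textit{3. Symmetric norms.} Take
$$ D = \left\lfloor \frac{\log n}{8 \log 20} \right\rfloor, \qquad n_a = \lceil \sqrt{n} \rceil\, 20^{2a}, \qquad w_a = 20^{-a} \qquad (1 \leq a \leq D).$$
This uses at most $4rn^{3/4} \leq n$ indices. Let $I_a$ be the union of the levels $1, \dots, a$, let $p = 1$ and use the norm $\|\cdot\|_{(|I_a|)}$. The largest entries of $d^{V_a}$ are those in $I_a$, which gives (i). The total weights of the levels grow geometrically with ratio $20$, which gives (ii). Since $Dr/(4b) \geq c\, r\eps^{-1} \log n$, this proves the first part.\\

\textit{4. The $\ell^p$-norms.} Take
$$ D = \left\lfloor \tfrac{1}{8} \sqrt{\log n \log(1/b)} \right\rfloor, \qquad \kappa = \frac{\log(1/b)}{D}, \qquad R = \lceil e^{12/\kappa} \rceil.$$
The assumption $1/\eps \leq n^c$ ensures that $\kappa \leq 1$. Therefore $D \log R \leq 13D/\kappa \leq (\log n)/4$. Set
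$$ n_a = \lceil \sqrt{n} \rceil R^{D-a}, \qquad w_1 = 1, \qquad w_{a+1} = w_a R^{\exp(-\kappa(a + 1/2))}.$$
Again at most $4rn^{3/4} \leq n$ indices are used. To level $a$ we attach the $\ell^p$-norm with $p = e^{\kappa a} \leq 1/b$, and we let $I_a$ be the union of all levels. Then (i) is clear. The contributions of the levels $l+1$ and $l$ to $\Sigma$ have the ratio
$$ R^{-1 + \exp(\kappa(a - l - 1/2))}.$$
For $l \geq a$ the exponent is at most $-\kappa/3$, so the ratio is at most $e^{-4}$. For $l < a$ the exponent is at least $\kappa/2$, so the ratio is at least $e^{4}$. The other levels thus contribute at most $2e^{-4}/(1 - e^{-4}) < 1/20$ of $\Sigma$, which is (ii). Finally, $\log(1/b) \geq \frac{1}{2}\log(1/\eps)$, so $Dr/(4b) \geq c\, r\eps^{-1} \sqrt{\log n \log(1/\eps)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}.}

\begin{proof}
Let $q_i = w_i d_i/\|d\|$ and $\|v\| \leq e^{-G}\|d\|$. By Jensen's inequality,
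$$ \sum_{i : q_i > 0} q_i \log \frac{d_i}{v_i} \geq - \log \sum_{i : q_i > 0} \frac{w_i v_i}{\|d\|} \geq - \log \frac{\|v\|}{\|d\|} \geq G.$$
So the rule is $(1,1)$-admissible, and the Proposition gives the tail bound. For $k = \lceil K r(\eps^{-1} + \log^* r) \rceil$ with $K \geq 2$, we have $\log^* k \leq C(\eps^{-1} + \log^* r + \log^* K)$. A sufficiently large absolute constant $K$ therefore makes the bound smaller than $0.01$.
\end{proof}

\end{document}
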